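\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fk}{\mathcal F_k}
\newcommand{\Sk}{\mathcal S_\kappa}
\newcommand{\io}{{\infty\to1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf The Optimal Robustness of Graphical Lasso Estimators\\ Built from Low-Dimensional Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust versions of the graphical lasso (Glasso) usually start from pairwise correlations, and so see the data through bivariate marginals only. We determine what this costs in robustness, and how many variables must be examined jointly to avoid the cost. For well-conditioned Gaussian graphical models with $p$ variables and degree below $d$, we find the order of the minimax bias under $\eps$-contamination over all functionals of the $k$-dimensional marginals, for every $k\geq2$. Entrywise it is $\min\{1,\eps(1+d/k^2)\}$. Every pairwise method can thus be misled about a strong edge by a fraction of outliers of order $1/d$, whereas marginals of dimension $\sqrt d$ are as good as the whole distribution. For a Glasso solution with $s$ nonzero entries, the least sensitivity in Frobenius norm is of order $1+\sqrt p/k+\sqrt s/k^2$. These results rest on nearly matching bounds for the least gross-error sensitivity of an arbitrary smooth parameter. The upper bound is compatible with efficiency arbitrarily close to one.
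\end{abstract}

\section{Introduction}\label{sec:intro}

The conditional independence graph of a normal distribution $P_\Sigma=N_p(0,\Sigma)$ is given by the zeros of its precision matrix $\Omega=\Sigma^{-1}$. The graphical lasso (Glasso) of \citet{yuan} and \citet{friedman} turns a covariance estimate $S$ into the sparse precision estimate
\begin{equation}\label{eq:glasso}
\Theta_\lambda(S)=\argmin_{\Theta\succ0}\Big\{-\log\det\Theta+\tr(S\Theta)+\lambda\sum_{i\neq j}|\Theta_{ij}|\Big\}.
\end{equation}
When outliers are expected, $S$ is commonly assembled from robust scales and robust pairwise correlations. This idea goes back to \citet{gk} and was brought to the Glasso by \citet{ollerer} and \citet{tarr}. It is available in high dimensions, and it tolerates the cellwise outliers of \citet{alqallaf}, because a bad cell spoils few pairs.

The theory of these methods concerns particular estimators. \citet{ollerer} study their breakdown points and \citet{loh} prove upper bounds on their errors. \citet{louvet} derive the influence function of the Glasso for a general plug-in and compare several choices. They end by asking for the most efficient Glasso with a pairwise plug-in under a bound on the gross-error sensitivity. Optimality results of this kind exist for a single correlation within the class of product moments \citep{rr21}. At the other extreme, estimators that use all variables jointly can have a bias of order $\eps$ under $\eps$-contamination, whatever the dimension \citep{donoho,chen}. Particular coordinatewise and pairwise estimators are well known to lose dimension factors, and \citet{rr23} warn that pairwise methods may suffer under adversarial outliers. To our knowledge, however, there is no sharp lower bound for the whole pairwise class, and the range between pairs and the full distribution has not been described.

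In this paper we describe that range. Call a statistical functional $T$ \emph{$k$-wise} if $T(F)$ depends on $F$ only through its $k$-dimensional marginals. Any procedure computed from pairwise statistics is $2$-wise, whichever positive semidefinite projection, penalty or thresholding is applied to them afterwards. Composite likelihoods of order $k$, and methods that condition on at most $k-2$ variables, are $k$-wise. We study such functionals at the distributions
\begin{equation}\label{eq:huber}
F=(1-\eps)P_\Sigma+\eps H,\qquad H\text{ arbitrary},
\end{equation}
with the eigenvalues of $\Sigma$ bounded away from zero and infinity. If $\Omega$ has at most $d$ nonzero entries per row, the minimax bias over all $k$-wise functionals turns out to be of order
\[
\eps\Big(1+\frac{d_*}{k^2}\Big)\ \text{ entrywise},\qquad
\eps\Big(1+\frac{\sqrt p}{k}+\frac{\sqrt{p\,d_*}}{k^2}\Big)\ \text{ in Frobenius norm},
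\]
where $d_*=\min(d,k^2/\eps)$. The square on $k$ is the unexpected part. A variable with $d$ neighbours can be handled with full robustness without ever examining more than about $\sqrt d$ variables at a time.

The proofs borrow from the study of bounded polynomials of low degree. The duality between such polynomials and distributions with equal marginals is that of \citet{bogdanov}, and square-root savings are familiar from \citet{nisan}. Bernstein-type inequalities for low-order coefficients appear in \citet{filmus} and \citet{iyer}. Our construction was suggested by quantum algorithms, namely the continuous-time search of \citet{farhi}, the mean estimator of \citet{kothari}, and the use of Grothendieck's inequality by \citet{aaronson}. The new step is a bounded polynomial with an arbitrary prescribed quadratic part and nearly the least possible supremum (Lemma~\ref{lem:cube}).

Section~\ref{sec:IF} treats the gross-error sensitivity, Section~\ref{sec:bias} the maximum bias, and Section~\ref{sec:ASV} the efficiency. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

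\section{Influence Functions of $k$-wise Estimators}\label{sec:IF}

We first describe the influence functions available to $k$-wise functionals (Section~\ref{sec:adm}), and then find how small they can be (Section~\ref{sec:ges}).

\subsection{Admissible Influence Functions}\label{sec:adm}

Fix $\kappa\geq2$ and let $\Sk$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/\kappa,\kappa]$. Throughout, $2\leq k\leq p$. The letters $c$ and $C$ denote positive constants that depend on $\kappa$ only, and $a\asymp b$ means $cb\leq a\leq Cb$. We write $\langle A,B\rangle=\tr(A^\top B)$, and $\E_\Sigma$ for expectation under $P_\Sigma$.

Let $\Fk$ be the space of functions $f(x)=\sum_{|I|\leq k}f_I(x_I)$ on $\R^p$ with bounded Borel summands. The norm $\|f\|_\infty$ is the supremum of the whole sum; individual summands may be much larger. For bounded $f$, let $D_\Sigma f$ be the symmetric matrix defined by
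\[
\frac{d}{dt}\E_{\Sigma+t\Delta}f\Big|_{t=0}=\langle D_\Sigma f,\Delta\rangle\quad\text{for all symmetric }\Delta .
\]
Consider a smooth real parameter $\vartheta(\Sigma)$ whose gradient at $\Sigma$ is the symmetric matrix $A\neq0$. We call $\psi$ \emph{admissible} for $A$ if
\begin{equation}\label{eq:adm}
\psi\in\Fk,\qquad\E_\Sigma\psi=0,\qquad D_\Sigma\psi=A .
\end{equation}
The least gross-error sensitivity is $\gamma_k^*(A,\Sigma)=\inf\{\|\psi\|_\infty:\psi\text{ admissible for }A\}$.

\begin{remark}\label{rem:adm}
The last two conditions in \eqref{eq:adm} are the usual form of Fisher consistency in optimal B-robustness \citep[Chapter~4]{hampel}. The first holds for the bounded influence function of any G\^ateaux differentiable $k$-wise functional. Indeed, an alternating sum of point masses over the corners of a box in $k+1$ coordinates has zero $k$-dimensional marginals, so all mixed differences of $\psi$ of order $k+1$ vanish. The expansion $\psi(x)=\sum_I\sum_{J\subseteq I}(-1)^{|I\setminus J|}\psi(x_J,0)$ then stops at $|I|=k$.

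Conversely, take admissible $\psi_1,\psi_2,\dots$ for a basis $A_1,A_2,\dots$ of the symmetric matrices. By the inverse function theorem, the equations $\E_{S}\psi_r=\int\psi_r\,dF$ define a $k$-wise plug-in $S(F)$ that is Fisher consistent near $\Sigma$. The influence function of $\langle A_r,S\rangle$ is $\psi_r$.
\end{remark}

\subsection{The Least Gross-Error Sensitivity}\label{sec:ges}

For a matrix $A$ with rows $A_{i\cdot}$, put
\[
\|A\|_{2,1}=\sum_i\|A_{i\cdot}\|_2,\qquad\|A\|_\io=\max_{h,h'\in[-1,1]^p}|h^\top Ah'|,
\]
and define the norm
\begin{equation}\label{eq:N}
N_k(A)=\max\Big\{\|A\|_F,\ \frac{\|A\|_{2,1}}{k},\ \frac{\|A\|_\io}{k^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:ges}
Let $\Sigma\in\Sk$, let $A\neq0$ be symmetric, and let $r=\min\{\rank A,\log(2p)\}$. Then
\[
c\max\Big\{\|A\|_F,\ \frac{\|A\|_{2,1}}{k\sqrt r},\ \frac{\|A\|_\io}{k^2}\Big\}\leq\gamma_k^*(A,\Sigma)\leq C\,N_k(A).
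\]
In particular, $\gamma_2^*(A,\Sigma)\asymp\|A\|_\io$, and $\gamma_k^*(A,\Sigma)\asymp\|A\|_F$ for all $k\geq\sqrt p$.
\end{theorem}

The two bounds differ by at most a multiple of $\sqrt{\log(2p)}$. This factor cannot be deleted from the lower bound, as an example in Appendix~\ref{app:proofs} shows. It does not enter any of the rates for precision matrices below.

To see why $k^2$ appears, let $A=uu^\top$ with $u=(1,\dots,1)^\top/\sqrt p$, and let $\bar\eta$ be the average of the signs of the coordinates. Under $N_p(0,I)$, $\bar\eta$ fluctuates on the scale $p^{-1/2}$, while an outlier can put it anywhere in $[-1,1]$. For even $k$, the Chebyshev polynomial $\cos(k\arcsin\bar\eta)$ belongs to $\Fk$, is bounded by one, and has curvature $k^2$ at zero. Once $k$ is of order $\sqrt p$, it responds fully to the normal fluctuations.

\begin{corollary}\label{cor:entry}
Let $\Sigma\in\Sk$ and let $\omega_i$ be the $i$th column of $\Omega$. The least gross-error sensitivity of a $k$-wise estimator of $\Omega_{ij}$ is of order
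\[
\Big(1+\frac{\|\omega_i\|_1}{k}\Big)\Big(1+\frac{\|\omega_j\|_1}{k}\Big).
\]
\end{corollary}

A squared $\ell_1$-norm of this kind appears in entrywise error bounds for the CLIME estimator \citep{cai,loh}. Corollary~\ref{cor:entry} shows that, under \eqref{eq:huber}, it is inherent to the pairwise approach.

Theorem~\ref{thm:ges} also applies to the Glasso. Let $\lambda>0$ and $\Theta=\Theta_\lambda(\Sigma)$. Let $\mathcal E$ be the set of positions of the $s$ nonzero entries of $\Theta$, and let $B_{\mathcal E}$ denote $B$ with its entries outside $\mathcal E$ set to zero. We call $(\Sigma,\lambda)$ \emph{regular} if $\Sigma$ and $\Theta$ lie in the interior of $\Sk$ and $|(\Theta^{-1}-\Sigma)_{ij}|<\lambda$ outside $\mathcal E$. The implicit function theorem, applied to the first order conditions of \eqref{eq:glasso}, then shows that $\Theta_\lambda$ is smooth with constant support near $\Sigma$. Its derivative is
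\begin{equation}\label{eq:deriv}
\Delta\mapsto-\Gamma^{-1}(\Delta_{\mathcal E}),\qquad\Gamma(B)=(\Theta^{-1}B\Theta^{-1})_{\mathcal E},
\end{equation}
which is the formula in Theorem~1 of \citet{louvet}. Here $\Gamma$ acts on symmetric matrices supported on $\mathcal E$, and its eigenvalues lie in $[\kappa^{-2},\kappa^2]$. The entry $(i,j)\in\mathcal E$ has gradient
\[
A^{ij}=-\tfrac12\Gamma^{-1}(e_ie_j^\top+e_je_i^\top).
\]
These gradients are linearly independent for $i\leq j$. By Remark~\ref{rem:adm}, a single $k$-wise plug-in attains the upper bound of Theorem~\ref{thm:ges} for all entries at once.

\section{Maximum Bias of $k$-wise Estimators}\label{sec:bias}

We now allow a positive fraction of outliers and drop all smoothness assumptions on the functional. Section~\ref{sec:dist} identifies the models that contamination can make indistinguishable. Sections~\ref{sec:glasso} and~\ref{sec:sparse} draw the consequences for the Glasso and for sparse precision matrices.

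\subsection{Distinguishing Normal Distributions from their Marginals}\label{sec:dist}

For a finite signed measure $\mu$ on $\R^p$, define
\[
\|\mu\|_{[k]}=\sup\Big\{\Big|\int f\,d\mu\Big|:f\in\Fk,\ \|f\|_\infty\leq1\Big\}.
\]
This seminorm depends only on the $k$-dimensional marginals of $\mu$. For $k=p$ it is the total variation norm. The next lemma is the duality of \citet{bogdanov}, stated for contamination neighbourhoods. Its case $k=p$ underlies the bias bounds of \citet{he} and \citet{chen}.

\begin{lemma}\label{lem:dual}
Let $P,P'$ be distributions on $\R^p$ and let $0<\eps<1$. There are distributions $H,H'$ such that $(1-\eps)P+\eps H$ and $(1-\eps)P'+\eps H'$ have the same $k$-dimensional marginals if and only if $\|P-P'\|_{[k]}\leq2\eps/(1-\eps)$.
\end{lemma}

Let $N_k^*(\Delta)=\max\{\langle A,\Delta\rangle:A=A^\top,\ N_k(A)\leq1\}$ be the dual norm of $N_k$.

\begin{theorem}\label{thm:dist}
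Let $\Sigma,\Sigma+\Delta\in\Sk$. Then
\[
\min\big\{\tfrac12,\ c\,N_k^*(\Delta)\big\}\leq\|P_{\Sigma+\Delta}-P_\Sigma\|_{[k]}\leq C\sqrt{\log(2p)}\,N_k^*(\Delta).
\]
More precisely, the middle term is at least $cN_k^*(\Delta)$ whenever it is at most $1/2$. The logarithm can be omitted if $k=2$ or $k\geq\sqrt p$.
\end{theorem}

For $k=p$ this recovers, on $\Sk$, the comparison between total variation and Frobenius distance of \citet{devroye}. Since $N_k=\|\cdot\|_F$ as soon as $k\geq\sqrt p$, marginals of that dimension already separate well-conditioned normal distributions as well as total variation does, up to a constant.

Following \citet{donoho}, we associate with a compact model $\mathcal M\subseteq\Sk$ the minimum distance plug-in
\begin{equation}\label{eq:md}
S_k(F)=\argmin_{\Sigma\in\mathcal M}\|F-P_\Sigma\|_{[k]},
\end{equation}
with ties broken lexicographically. It is $k$-wise and does not use $\eps$. If $F$ satisfies \eqref{eq:huber} with $\Sigma\in\mathcal M$, then $\|F-P_\Sigma\|_{[k]}\leq2\eps$, and hence $\|P_{S_k(F)}-P_\Sigma\|_{[k]}\leq4\eps$. Theorem~\ref{thm:dist} gives
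\begin{equation}\label{eq:mdbound}
|\langle A,S_k(F)-\Sigma\rangle|\leq C\eps\,N_k(A)\qquad\text{for all symmetric }A\text{ and }\eps\leq1/8 .
\end{equation}

\begin{remark}
The bound \eqref{eq:mdbound} can be reached from a sample by the device of \citet{yatracos}. Take an $\eps$-net $P_1,\dots,P_m$ of the model for $\|\cdot\|_{[k]}$. For each pair, take $f_{ab}\in\Fk$ with $\|f_{ab}\|_\infty\leq1$ that attains $\|P_a-P_b\|_{[k]}$ up to $\eps$. Select the $P_j$ that minimises $\max_{a,b}|\int f_{ab}\,d(F_n-P_j)|$, where $F_n$ is the empirical distribution. By Hoeffding's inequality and the triangle inequality, it lies within $10\eps$ of $P_\Sigma$ with probability at least $1-2m^2e^{-n\eps^2/2}$. On that event \eqref{eq:mdbound} holds for $\eps\leq1/20$.
\end{remark}

\begin{remark}
An unknown mean does not change the bias rates for $\eps\leq1/16$. One replaces $F$ by the law of $(X-X')/\sqrt2$, with $X,X'$ drawn independently from $F$. This keeps a functional $k$-wise and at most doubles $\eps$.
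\end{remark}

\subsection{The Best Plug-in for the Glasso}\label{sec:glasso}

For a matrix-valued functional $T$ aimed at the Glasso solution, define
\[
\gamma^{**}(T,\Sigma)=\lim_{\rho\downarrow0}\ \limsup_{\eps\downarrow0}\ \frac1\eps\sup_{\|\Sigma'-\Sigma\|_F\leq\rho}\ \sup_H\big\|T\big((1-\eps)P_{\Sigma'}+\eps H\big)-\Theta_\lambda(\Sigma')\big\|_F .
\]
This is a locally uniform gross-error sensitivity that does not require an influence function.

\begin{theorem}\label{thm:glasso}
Let $(\Sigma,\lambda)$ be regular and let $\Theta_\lambda(\Sigma)$ have $s$ nonzero entries. Then
\[
\inf_{T\ k\text{-wise}}\gamma^{**}(T,\Sigma)\asymp1+\frac{\sqrt p}{k}+\frac{\sqrt s}{k^2}.
\]
This order is attained by the Glasso with the plug-in \eqref{eq:md} and $\mathcal M=\Sk$.
\end{theorem}

The result holds at every regular model, and the graph enters only through $s$. For $k=2$ the order is $\sqrt s$. By \eqref{eq:deriv}, it is attained by any plug-in whose entries have bias at most $C\eps$. The Kendall and Spearman plug-ins studied by \citet{louvet} are therefore optimal in order among all pairwise procedures.

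For larger $k$, an improvement in order requires a functional without a linear expansion, such as \eqref{eq:md}. Indeed, the information inequality gives $\E_\Sigma\|\mathrm{IF}\|_F^2\geq cs$ for any matrix of admissible influence functions. No such restriction arises for single entries, which are covered by Theorem~\ref{thm:ges}.

\subsection{Minimax Bias for Sparse Precision Matrices}\label{sec:sparse}

Let $\mathcal M_d$ be the set of $\Sigma\in\Sk$ whose inverse has at most $d$ nonzero entries per row. For a matrix norm $\|\cdot\|$, put
\[
\mathcal B_k(\eps,\|\cdot\|)=\inf_{T\ k\text{-wise}}\ \sup_{\Sigma\in\mathcal M_d}\ \sup_H\big\|T\big((1-\eps)P_\Sigma+\eps H\big)-\Sigma^{-1}\big\|,
\]
and let $\|\cdot\|_{\max}$ be the largest absolute entry.

\begin{theorem}\label{thm:minimax}
Let $3\leq d\leq p$, $0<\eps\leq1/8$ and $d_*=\min(d,k^2/\eps)$. Then
\[
\mathcal B_k(\eps,\|\cdot\|_{\max})\asymp\eps\Big(1+\frac{d_*}{k^2}\Big),\qquad
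\mathcal B_k(\eps,\|\cdot\|_F)\asymp\eps\Big(1+\frac{\sqrt p}{k}+\frac{\sqrt{p\,d_*}}{k^2}\Big).
\]
Both orders are attained by $S_k(F)^{-1}$ with $\mathcal M=\mathcal M_d$. The entrywise lower bound comes from two models, one with $\Omega_{12}=0$ and one with $|\Omega_{12}|\geq c\eps(1+d_*/k^2)$, whose contaminated versions have identical $k$-dimensional marginals.
\end{theorem}

With $\eps$ of order $1/d$, no pairwise procedure can always tell a missing edge from an edge of constant strength. This is so even though each pairwise correlation can be estimated with bias $O(\eps)$. For $\eps\leq1/d$, the unrestricted entrywise order $\eps$ is reached if and only if $k$ is at least of order $\sqrt d$. In Frobenius norm the threshold is $\sqrt p$, however sparse the graph.

The main reason for working with pairs is their resistance to cellwise outliers. In the model of \citet{alqallaf}, each coordinate of $Y\sim P_\Sigma$ is replaced by that of another vector $Z$ with probability $\eps'$, independently of the other replacements and of $(Y,Z)$. We allow $Z$ to depend on $Y$.

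\begin{corollary}\label{cor:cell}
Let $\Sigma\in\mathcal M_d$. Let $F$ arise from $P_\Sigma$ by cellwise contamination at rate $\eps'$, followed by rowwise contamination at rate $\eps$. Then, with $\mathcal M=\mathcal M_d$,
\[
\|S_k(F)^{-1}-\Omega\|_{\max}\leq C(\eps+k^2\eps')\Big(1+\frac d{k^2}\Big).
\]
\end{corollary}

The bound is of order $d\eps+d\eps'$ for $k=2$ and of order $\eps+d\eps'$ for $k=\lceil\sqrt d\,\rceil$. The factor $d$ is thus removed from the rowwise term while the cellwise guarantee keeps its order.

\section{Asymptotic Variances}\label{sec:ASV}

The moment estimator of Remark~\ref{rem:adm} with influence function $\psi$ has asymptotic variance $\E_\Sigma\psi^2$. The information bound for a parameter with gradient $A$ is $V(A)=2\tr(A\Sigma A\Sigma)$, which the sample covariance attains. The upper bound of Theorem~\ref{thm:ges} can be combined with a variance close to $V(A)$.

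\begin{theorem}\label{thm:eff}
Let $\Sigma\in\Sk$ and let $A\neq0$ be symmetric. For every $b\geq CN_k(A)$ there is an admissible $\psi$ with
\[
\|\psi\|_\infty\leq b\qquad\text{and}\qquad\E_\Sigma\psi^2\leq\Big\{1+\Big(\frac{CN_k(A)}{b}\Big)^2\Big\}V(A).
\]
\end{theorem}

For $k=2$, this answers the question of \citet{louvet} for each entry of the Glasso, up to a constant factor in the sensitivity bound. Let $b_{ij}=\|A^{ij}\|_\io$. No admissible pairwise influence function has gross-error sensitivity below $cb_{ij}$. Any prescribed efficiency below one is reached with a constant multiple of $b_{ij}$.

For $k=2$ the construction is linear in $A$, and has the form $\psi=\sum_{i,j}A_{ij}\psi_{ij}(x_i,x_j)$. One plug-in therefore serves all parameters, and its $(i,j)$ entry uses the variables $i$ and $j$ only. The conclusion thus also holds in the narrower class of entry-by-entry plug-ins.

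\section{Conclusion}\label{sec:conclusion}

We have found the order of the best robustness that can be obtained from $k$-dimensional marginals, both for the Glasso and for sparse precision matrices. Among pairwise methods, the usual Kendall and Spearman plug-ins already give the Glasso a sensitivity of optimal order. A better bivariate correlation or a better repair of the matrix cannot change that order. Progress has to come from larger groups of variables, and their size needs to grow only like the square root of the degree to make each entry fully robust.

For practice, Corollary~\ref{cor:entry} indicates which edges of a pairwise analysis deserve the least trust. They are those that join two variables with large $\|\omega_i\|_1$.

Several questions remain. Our constants depend on the condition number and are not optimised. The general formula of Theorem~\ref{thm:ges} leaves a factor of at most $\sqrt{\log(2p)}$ for intermediate $k$ and gradients of high rank. Finally, we make no claim that \eqref{eq:md} can be computed quickly, and a practical estimator with the same bias would be valuable.

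\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We use three classical results. The first two can be found in \citet{borwein} and the third in \citet{pisier}.
\begin{itemize}
\item \emph{Bernstein.} A trigonometric polynomial $\varphi$ of degree at most $k$ satisfies $\|\varphi'\|_\infty\leq k\|\varphi\|_\infty$.
\item \emph{Markov.} A polynomial of degree at most $k$ that is bounded by one on $[0,1]$ has derivative bounded by $2k^2$ there.
\item \emph{Grothendieck.} For every real matrix $A$ there are probability vectors $\alpha,\beta$ such that, for all $x,y$,
\begin{equation}\label{eq:groth}
|x^\top Ay|\leq2\|A\|_\io\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_j\beta_jy_j^2\Big)^{1/2}.
\end{equation}
\end{itemize}

Definition \eqref{eq:N} makes sense for complex, not necessarily symmetric matrices, and for real $k\geq1$. For a vector $v$, put $|v|_k=\max\{\|v\|_2,\|v\|_1/k\}$. The following facts are used repeatedly.
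\begin{enumerate}
\item[(F1)] For real $B$, $\|B\|_F\leq\|B\|_{2,1}\leq\sqrt2\|B\|_\io$. The second inequality is Khintchine's inequality, applied to each row.
\item[(F2)] $N_k(uv^\top)\leq|u|_k|v|_k$.
\item[(F3)] If $R$ is diagonal with entries in $[-1,1]$, then $N_k(RBR)\leq N_k(B)$. Averaging over random signs shows that the diagonal part of $B$ has norm at most $N_k(B)$. Both statements also hold for $\|\cdot\|_F$.
\item[(F4)] For symmetric $B$, polarisation gives $\|B\|_\io\leq2\max\{|h^\top Bh|:h\in\{-1,0,1\}^p\}$.
\item[(F5)] $\|B\|_{2,1}\leq\sqrt p\,\|B\|_F$. If $B$ has at most $s$ nonzero entries, then $\|B\|_\io\leq\sqrt s\,\|B\|_F$.
\end{enumerate}

\subsection{Constraints on Bounded $k$-wise Functions}

\begin{lemma}\label{lem:bern}
Let $f\in\Fk$ with $\|f\|_\infty\leq1$, let $\Sigma\in\Sk$, and put $A=D_\Sigma f$ and $r=\min\{\rank A,\log(2p)\}$. Then
\[
\|A\|_F\leq C,\qquad|\tr A|\leq Ck,\qquad\|A\|_{2,1}\leq Ck\sqrt r,\qquad\|A\|_\io\leq Ck^2 .
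\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:bern}:}
The score of $P_\Sigma$ in the direction $\Delta$ has variance $\frac12\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F^2$. The first bound follows from the Cauchy--Schwarz inequality.

Let $\sigma^2=1/(2\kappa)$, $G\sim N_p(0,I)$ and $u(y)=\E f(y+\sigma G)$. Fix $y$ and write $f$ for $f(y+\sigma G)$, so that
\[
\sigma\nabla u=\E[fG],\qquad\sigma^2\nabla^2u=\E[f\,(GG^\top-I)].
\]
For $j$ in a set $J$, let $\xi_j$ be a function of $G_j$ with mean zero and variance one. Put
\[
\varphi(t)=\E\Big[f\prod_{j\in J}\big(\cos\tfrac t2+\xi_j\sin\tfrac t2\big)^2\Big].
\]
The factors in the product are independent and nonnegative, with mean one. Hence $|\varphi|\leq1$. Each factor equals $1+\xi_j\sin t+\frac12(\xi_j^2-1)(1-\cos t)$, and for a summand $f_I$ the factors with $j\notin I$ integrate to one. So $\varphi$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality for $\varphi'(0)$ and $\varphi''(0)$ gives
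\[
\Big|\sum_{j\in J}\E[f\xi_j]\Big|\leq k,\qquad
\Big|\sum_{i,j\in J,\,i\neq j}\E[f\xi_i\xi_j]+\frac12\sum_{j\in J}\E[f(\xi_j^2-1)]\Big|\leq k^2 .
\]
The choices $\xi_j=\pm G_j$ and $\xi_j=(G_j^2-1)/\sqrt2$ in the first inequality yield
\begin{equation}\label{eq:grad}
\|\nabla u\|_1\leq k/\sigma,\qquad\Big|\sum_{j\in J}\partial_{jj}u\Big|\leq\sqrt2\,k/\sigma^2 .
\end{equation}
Let $h\in\{-1,0,1\}^p$ have support $J$. The choice $\xi_j=h_jG_j$ in the second inequality yields $\sigma^2|h^\top\nabla^2u\,h-\frac12\sum_{j\in J}\partial_{jj}u|\leq k^2$. By \eqref{eq:grad} and (F4), $\|\nabla^2u\|_\io\leq4k^2/\sigma^2$.

These bounds hold for every $y$. With $Y\sim N_p(0,\Sigma-\sigma^2I)$ we have $\E_\Sigma f=\E u(Y)$, and hence $A=\frac12\E\nabla^2u(Y)$. This proves the second and fourth bounds.

For the third, Gaussian integration by parts gives $2A=\E[\nabla u(Y)V^\top]$, where $V=(\Sigma-\sigma^2I)^{-1}Y$ has covariance at most $2\kappa I$. Let $v_i$ be the nonzero rows of $A$, scaled to unit length. Then
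\[
2\|A\|_{2,1}=\E\sum_i\partial_iu(Y)\,v_i^\top V\leq\frac k\sigma\,\E\max_i|v_i^\top V| .
\]
The last expectation is at most $C\sqrt{\log(2p)}$. It is also at most $C\sqrt{\rank A}$, because the $v_i$ lie in a subspace of that dimension.\qed

\subsection{A Bounded Polynomial with Prescribed Quadratic Part}

Let $\eta$ be uniform on $\{-1,1\}^p$. For a function $q$ of $\eta$, let $\widehat q$ be the matrix with zero diagonal and entries $\widehat q_{ij}=\E[q(\eta)\eta_i\eta_j]$ for $i\neq j$. In this subsection all constants are absolute.

\begin{lemma}\label{lem:cube}
Let $A$ be real and symmetric with zero diagonal, and let $k\geq2$ be an integer. There is a polynomial $q$ of degree at most $k$ on $\{-1,1\}^p$ with
\[
\widehat q=A,\qquad\|q\|_\infty\leq CN_k(A),\qquad\|q\|_{L^2}\leq C\|A\|_F .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:cube}:}
We multiply $Q(y)=y^\top Ay$ by a weight that is close to one for typical $y$, is small where $|Q|$ is large, and is nearly a polynomial of degree $O(k)$.

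In Steps 1--5, $k\geq1$ is real and $0<\theta\leq1/16$ is a constant to be chosen. The constants $C$ in Steps 1--4 do not depend on $\theta$. We assume $A\neq0$, discard the coordinates at which $A$ has a zero row, and rescale so that $N_k(A)=\theta$.

\medskip\noindent\emph{Step 1: factorisation.}
With $\alpha,\beta$ from \eqref{eq:groth}, let $W$ be diagonal with
\[
W_{ii}=\frac{\alpha_i+\beta_i}4+\frac{\|A_{i\cdot}\|_2}{2\|A\|_{2,1}} .
\]
Then $W\succ0$ and $\tr W=1$. Put
\[
M=k^{-2}W^{-1/2}AW^{-1/2},\qquad K=kMW^{1/2}=k^{-1}W^{-1/2}A .
\]
The first part of $W_{ii}$ and \eqref{eq:groth} bound the operator norm of $M$. The second part bounds $\|K\|_F^2=k^{-2}\sum_i\|A_{i\cdot}\|_2^2/W_{ii}$. We obtain
\begin{equation}\label{eq:MK}
\|M\|\leq8\theta\leq\tfrac12,\qquad\|K\|_F\leq\sqrt2\,\theta .
\end{equation}
For every complex matrix $U$, it follows that
\begin{equation}\label{eq:KUK}
N_k(K^\top UK)+|\tr(K^\top UK)|\leq C\theta^2\|U\| .
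\end{equation}
Indeed, the trace and the Frobenius norm are at most $\|U\|\|K\|_F^2$ in modulus. For $h\in[-1,1]^p$ we have $\|Kh\|_2\leq k\|M\|$, which bounds the $\io$ norm. Finally, $K^\top UK=kW^{1/2}MUK$, so the Cauchy--Schwarz inequality and $\tr W=1$ give $\|K^\top UK\|_{2,1}\leq k\|MUK\|_F\leq k\|M\|\|U\|\|K\|_F$.

\medskip\noindent\emph{Step 2: the weight.}
For $|m|\leq1/2$, let $\ell\in[-1,1]$ solve $\ell/(1+\ell^2)=m$. Applying this map to the eigenvalues of $M$ gives a symmetric matrix $L$ with the same range as $M$. Let $\Pi$ be the orthogonal projection on that range. On $\R\oplus\operatorname{range}(M)$, with first basis vector $e_0$, define
\[
J(y)=\begin{pmatrix}0&b(y)^\top\\ b(y)&-L^{-1}\end{pmatrix},\qquad b(y)=k\Pi W^{1/2}y .
\]
The weight is
\[
w(y)=e_0^\top g(J(y))\,e_0,\qquad g(x)=\Big(\frac{\sin x}{x}\Big)^6 .
\]

Let $y$ be real and let $|\operatorname{Im}\zeta|=1$. The Schur complement formula gives
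\begin{equation}\label{eq:res}
\phi_\zeta(y):=e_0^\top(\zeta-J(y))^{-1}e_0=\frac1{\zeta-y^\top B_\zeta y},\qquad B_\zeta=k^2W^{1/2}L(I+\zeta L)^{-1}W^{1/2}.
\end{equation}
Since $J(y)$ is real and symmetric, $|\phi_\zeta(y)|\leq1$.

At $\zeta=\mathrm i$ we have $\operatorname{Re}\{\ell/(1+\mathrm i\ell)\}=m$. Hence $\operatorname{Re}B_{\mathrm i}=A$ and $|Q\phi_{\mathrm i}|\leq1$. For real $x$,
\[
0\leq g(x)\leq\frac2{1+x^2}=-2\operatorname{Im}\frac1{\mathrm i-x},
\]
so $w\leq2|\phi_{\mathrm i}|$. Therefore
\begin{equation}\label{eq:wbound}
0\leq w\leq1\quad\text{and}\quad|Qw|\leq2\qquad\text{on }\R^p .
\end{equation}

\medskip\noindent\emph{Step 3: the weight is typically close to one.}
For $|\operatorname{Im}\zeta|=1$ and real $\ell$ we have $|1+\zeta\ell|\geq1/|\zeta|$. Moreover,
\[
\frac\ell{1+\zeta\ell}-m=m^2\,\frac{(1+\ell^2)(\ell-\zeta)}{1+\zeta\ell}.
\]
Hence $B_\zeta=A+K^\top U_\zeta K$ with $\|U_\zeta\|\leq4|\zeta|^2$. As $\tr A=0$, \eqref{eq:KUK} gives
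\begin{equation}\label{eq:B}
N_k(B_\zeta)+|\tr B_\zeta|\leq C\theta|\zeta|^2 .
\end{equation}

From now on, $y$ is uniform on $[-1,1]^p$ and $L^q$ norms refer to this distribution. For complex symmetric $B$,
\begin{equation}\label{eq:mom}
\|y^\top By\|_{L^2}\leq|\tr B|+C\|B\|_F,\qquad
\big\|\,\|By\|_2\big\|_{L^4}\leq C\|B\|_F,\qquad
\big\|\,|By|_k\big\|_{L^4}\leq CN_k(B).
\end{equation}
The first bound is a variance computation. The others follow from $\|B_{i\cdot}y\|_{L^4}\leq C\|B_{i\cdot}\|_2$ and Minkowski's inequality.

By \eqref{eq:res},
\[
\phi_\zeta-\frac1\zeta=\frac{\phi_\zeta\,y^\top B_\zeta y}{\zeta},\qquad
\nabla\phi_\zeta=2\phi_\zeta^2B_\zeta y,\qquad
\nabla^2\phi_\zeta=2\phi_\zeta^2B_\zeta+8\phi_\zeta^3(B_\zeta y)(B_\zeta y)^\top .
\]
We combine these identities with $|\phi_\zeta|\leq1$, (F2), \eqref{eq:B} and \eqref{eq:mom}. The $L^2$ norms of $|\phi_\zeta-1/\zeta|$, $|\nabla\phi_\zeta|_k$ and $N_k(\nabla^2\phi_\zeta)$ are then at most $C\theta|\zeta|^4$.

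Let $\mathcal C$ be the positively oriented boundary of the strip $|\operatorname{Im}\zeta|<1$. On the closed strip, $|g(\zeta)|\leq C|\zeta|^{-6}$. Cauchy's formula and $g(0)=1$ give
\[
w-1=\frac1{2\pi\mathrm i}\int_{\mathcal C}g(\zeta)\Big(\phi_\zeta-\frac1\zeta\Big)d\zeta .
\]
Differentiating under the integral and using Minkowski's inequality, we find
\begin{equation}\label{eq:small}
\|w-1\|_{L^2}+\big\|\,|\nabla w|_k\big\|_{L^2}+\big\|N_k(\nabla^2w)\big\|_{L^2}\leq C\theta .
\end{equation}

\medskip\noindent\emph{Step 4: replacing the weight by a polynomial.}
We have $g(x)=\E e^{\mathrm itx}$, where $t$ is a sum of six independent uniform variables on $[-1,1]$. For $z\in\mathbb C^p$, the matrix $J(z)$ differs from the real symmetric matrix $J(0)$ by a matrix of norm at most $k\|z\|_\infty$. The Lie product formula gives $\|e^{\mathrm itJ(z)}\|\leq e^{|t|k\|z\|_\infty}$. Thus $w$ is entire and $|w(z)|\leq e^{6k\|z\|_\infty}$.

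Let $w_n$ be the Taylor polynomial of $w$ of total degree $n$. By Cauchy's estimates on $\|z\|_\infty\leq4$,
\[
|w-w_n|\leq\varrho:=e^{24k}2^{-n}\qquad\text{on }\|z\|_\infty\leq2 .
\]
Choose $n$ so that $\varrho\leq\theta/k^2$ and $n+2\leq C_1k$, where $C_1\geq3$ depends on $\theta$ only. On $[-1,1]^p$, Cauchy's estimates and (F4) give
\[
\|\nabla(w-w_n)\|_1\leq\varrho,\qquad\|\nabla^2(w-w_n)\|_\io\leq4\varrho .
\]
By (F1), inequality \eqref{eq:small} therefore holds for $w_n$ as well.

Put $P=Qw_n$. Since $|Q|\leq\theta k^2$ on $[-1,1]^p$, \eqref{eq:wbound} gives
\begin{equation}\label{eq:P}
|P|\leq\min\{3,2|Q|\}\qquad\text{on }[-1,1]^p .
\end{equation}
Moreover,
\[
\nabla^2P-2A=2(w_n-1)A+2(Ay)\nabla w_n^\top+2\nabla w_n(Ay)^\top+Q\,\nabla^2w_n .
\]
Let $\mathcal N$ denote either $N_k$ or $\|\cdot\|_F$. Apply the Cauchy--Schwarz inequality to each term, and use (F2), \eqref{eq:mom} and \eqref{eq:small}. Since $\|Q\|_{L^2}\leq C\|A\|_F$, this yields
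\begin{equation}\label{eq:hess}
\E\,\mathcal N(\nabla^2P-2A)\leq C\theta\,\mathcal N(A).
\end{equation}

\medskip\noindent\emph{Step 5: passing to signs.}
Let $q(\eta)=2\,\E[P(y)\mid\sign y=\eta]$. This is a polynomial of degree at most $C_1k$. For a smooth function $v$ of one coordinate, integration by parts gives $\E[v(y_i)\sign y_i]=\E[(1-|y_i|)v'(y_i)]$. Hence $\widehat q$ is the off-diagonal part of $2\,\E[R\,\nabla^2P\,R]$, where $R=\diag(1-|y_i|)$.

Because $A$ has zero diagonal, $4\,\E[RAR]=A$. By (F3) and \eqref{eq:hess}, $\mathcal N(\widehat q-A)\leq C\theta\,\mathcal N(A)$. We now fix $\theta$ so that this $C\theta$ is at most $1/2$. Undoing the rescaling and using \eqref{eq:P}, we have found, for every symmetric $A$ with zero diagonal, a polynomial $q$ of degree at most $C_1k$ with
\[
\|q\|_\infty\leq CN_k(A),\qquad\|q\|_{L^2}\leq C\|A\|_F,\qquad\mathcal N(A-\widehat q)\leq\tfrac12\mathcal N(A)\ \text{ for both norms }\mathcal N .
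\]
Apply the same construction to $A-\widehat q$, and continue. The resulting series of polynomials converges geometrically. Its sum has degree at most $C_1k$, satisfies the first two bounds with $2C$ in place of $C$, and has $\widehat q=A$.

\medskip\noindent\emph{Step 6: the degree.}
If $k\geq C_1$, use Steps 1--5 with $k/C_1$ in place of $k$, and note that $N_{k/C_1}\leq C_1^2N_k$. If $2\leq k<C_1$, take $q=\frac12\eta^\top A\eta$. Then $\|q\|_{L^2}\leq\|A\|_F$ and $\|q\|_\infty\leq\|A\|_\io\leq C_1^2N_k(A)$.\qed

\medskip
A linear version follows. Given $a\in\R^p$, add a coordinate $0$ and apply Lemma~\ref{lem:cube} to $e_0a^\top+ae_0^\top$. By (F2), the polynomial $q_a(\eta)=\frac12\{q(1,\eta)-q(-1,\eta)\}$ has degree at most $k$ and satisfies
\begin{equation}\label{eq:lin}
\E[q_a(\eta)\eta_j]=a_j,\qquad\|q_a\|_\infty\leq C|a|_k,\qquad\|q_a\|_{L^2}\leq C\|a\|_2 .
\end{equation}

\subsection{Influence Functions and Variances}

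\noindent\textbf{Proof of Theorem~\ref{thm:eff}:}
We start at the identity, where $D_If=\frac12\E[f(G)(GG^\top-I)]$. Let $a$ be the diagonal of $A$, and let $q$ be given by Lemma~\ref{lem:cube} for the off-diagonal part of $A$. Let $\chi(t)=\sign(|t|-t_0)$, where $t_0$ is the median of $|G_1|$, and put $c_0=\frac12\E[\chi(G_1)(G_1^2-1)]>0$. With the convention $\sign0=1$, define
\[
f_0(x)=\pi\,q(\sign x_1,\dots,\sign x_p)+c_0^{-1}q_a(\chi(x_1),\dots,\chi(x_p)).
\]
Signs and absolute values of the $G_j$ are independent, and $(\E|G_1|)^2=2/\pi$. So the first term contributes exactly the off-diagonal part of $A$ to $D_If_0$, and the second exactly its diagonal part. Replace $f_0$ by its even part and subtract its mean, which leaves $D_If_0$ unchanged. By (F3) and $|a|_k=N_k(\diag a)$,
\[
f_0\in\Fk,\qquad D_If_0=A,\qquad\|f_0\|_\infty\leq CN_k(A),\qquad\E_If_0^2\leq C\|A\|_F^2 .
\]

For general $\Sigma$, put $f(x)=\kappa\,\E f_0(x/\sqrt\kappa+Y)$ with $Y\sim N_p(0,I-\Sigma/\kappa)$. Then $f\in\Fk$ is even, and $\E_{\Sigma+\Delta}f=\kappa\,\E_{I+\Delta/\kappa}f_0$. So $f$ is admissible and $\|f\|_\infty\leq CN_k(A)$. By Jensen's inequality, $\E_\Sigma f^2\leq C\|A\|_F^2\leq CV(A)$.

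Finally, for $0<\tau\leq1$ and $X\sim P_\Sigma$, put
\[
\psi(x)=\tau^{-1}\,\E f(\sqrt\tau\,x+\sqrt{1-\tau}\,X).
\]
The Hermite expansion of $f$ under $P_\Sigma$ contains only the degrees $2,4,\dots$. The scores span the polynomials of Hermite degree two, so $D_\Sigma f=A$ identifies that component as $x^\top Ax-\tr(A\Sigma)$, whose variance is $V(A)$. Passing from $f$ to $\psi$ multiplies the component of degree $2j$ by $\tau^{j-1}$. Hence $\psi$ is admissible, with
\[
\|\psi\|_\infty\leq CN_k(A)/\tau,\qquad\E_\Sigma\psi^2\leq(1+C\tau^2)V(A).
\]
Choose $\tau$ so that the first bound equals $b$, and enlarge the constant.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:ges}:}
The lower bound is Lemma~\ref{lem:bern} and the upper bound is Theorem~\ref{thm:eff}. By (F1), $N_2\asymp\|\cdot\|_\io$. By (F5) with $s=p^2$, $N_k=\|\cdot\|_F$ for $k\geq\sqrt p$.\qed

\medskip
The following example shows that the factor $\sqrt r$ is needed. For $m\geq2$, let $q_a$ be given by \eqref{eq:lin} with degree at most $m$ and $a=(1/m,\dots,1/m)\in\R^{m^2}$, so that $\|q_a\|_\infty\leq C$. Take $m$ address signs and, for each $v\in\{-1,1\}^m$, a separate group of $m^2$ signs. Let $q$ apply $q_a$ to the group selected by the address. Then $q$ has degree at most $k=2m$. The entry of $\widehat q$ that links the $l$th address sign with a member of group $v$ is $2^{-m}v_l/m$, so $\|\widehat q\|_{2,1}\geq m^{3/2}$. Thus $A=\widehat q$ has $\gamma_k^*(A,I)\leq C$, while $N_k(A)\geq\sqrt m/2\geq c\sqrt{\log p}$.

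\medskip\noindent\textbf{Proof of Corollary~\ref{cor:entry}:}
The gradient $A=-\frac12(\omega_i\omega_j^\top+\omega_j\omega_i^\top)$ has rank at most two, so $\gamma_k^*(A,\Sigma)\asymp N_k(A)$. By (F2), $N_k(A)\leq|\omega_i|_k|\omega_j|_k$.

The dual unit ball of $|\cdot|_k$ is the convex hull of the Euclidean unit ball and $[-1/k,1/k]^p$. Hence $|x^\top Ax|\leq N_k(A)$ for every $x$ in that ball. Let $x_i$ and $x_j$ in the ball attain the norms of $\omega_i$ and $\omega_j$. At least one $x$ among $x_i$, $x_j$ and $(x_i+x_j)/2$ satisfies both $|x^\top\omega_i|\geq|\omega_i|_k/3$ and $|x^\top\omega_j|\geq|\omega_j|_k/3$. So $N_k(A)\geq|\omega_i|_k|\omega_j|_k/9$. It remains to note that $\|\omega_i\|_2\asymp1$.\qed

\subsection{Maximum Bias}

\noindent\textbf{Proof of Lemma~\ref{lem:dual}:}
If the marginals agree, then $(1-\eps)\|P-P'\|_{[k]}=\eps\|H'-H\|_{[k]}\leq2\eps$.

For the converse, apply a Borel isomorphism from $\R$ onto $[0,1]$ to each coordinate. This preserves the seminorm and the equality of marginals, so we may work on $[0,1]^p$. On the sums of continuous functions of $k$ coordinates, the linear form $f\mapsto\int f\,d(P-P')$ has norm at most $2\eps/(1-\eps)$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ of at most this total variation, with the same $k$-dimensional marginals as $P-P'$.

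The total mass of $\nu$ is zero. Its positive and negative parts $\nu^\pm$ therefore have equal masses, at most $\eps/(1-\eps)$. Add a common measure to both so that these masses equal $\eps/(1-\eps)$. Then $(1-\eps)(P+\nu^-)$ and $(1-\eps)(P'+\nu^+)$ are the required mixtures.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:dist}:}
Since $\Sk$ is convex, Lemma~\ref{lem:bern} applies to the integrand in
\begin{equation}\label{eq:path}
\E_{\Sigma+\Delta}f-\E_\Sigma f=\int_0^1\langle D_{\Sigma+t\Delta}f,\Delta\rangle\,dt .
\end{equation}
This gives the upper bound. It has no logarithm for $k=2$ or $k\geq\sqrt p$, because $N_k$ is then equivalent to $\|\cdot\|_\io$ or equal to $\|\cdot\|_F$.

For the lower bound, note that $\|\cdot\|_{[k]}$ is invariant under dilations. It also satisfies $\|\mu*\nu\|_{[k]}\leq\|\mu\|_{[k]}\|\nu\|_{[k]}$, because for $f\in\Fk$ the function $x\mapsto\int f(x+y)\,d\nu(y)$ lies in $\Fk$ and is bounded by $\|f\|_\infty\|\nu\|_{[k]}$.

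For $0\leq t\leq1$, put $\delta(t)=\|P_{\Sigma+t\Delta}-P_\Sigma\|_{[k]}$ and $\nu=P_{(\Sigma+t\Delta)/2}-P_{\Sigma/2}$. Then $\|\nu\|_{[k]}=\delta(t)$ and
\[
\nu*\nu=P_{\Sigma+t\Delta}-2P_{\Sigma+t\Delta/2}+P_\Sigma .
\]
It follows that $2\delta(t/2)\leq\delta(t)+\delta(t)^2$. If $\delta(1)\leq1/2$, induction gives $\delta(2^{-j})\leq\frac12(3/4)^j$. Hence
\[
2^n\delta(2^{-n})\leq\delta(1)\prod_{j<n}\{1+\delta(2^{-j})\}\leq e^2\delta(1).
\]
Let $\psi$ be admissible for $A$ with $\|\psi\|_\infty\leq CN_k(A)$. Then
\[
|\langle A,\Delta\rangle|=\lim_n2^n\big|\E_{\Sigma+2^{-n}\Delta}\psi-\E_\Sigma\psi\big|\leq CN_k(A)\,\delta(1).
\]
Taking the supremum over $A$ completes the proof.\qed

\medskip
Lemma~\ref{lem:bern} and \eqref{eq:path} also give three bounds without a logarithm. For $\Sigma,\Sigma+\Delta\in\Sk$ and $\delta>0$,
\begin{equation}\label{eq:three}
\|P_{\Sigma+\Delta}-P_\Sigma\|_{[k]}\leq
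\begin{cases}
C\|\Delta\|_F&\text{always},\\
Ck\delta&\text{if }\Delta=\delta I,\\
Ck^2\delta&\text{if }\Delta=\delta\,\E[hh^\top]\text{ for a random }h\in[-1,1]^p .
\end{cases}
\end{equation}
If one of these bounds is at most $2\eps$, we call the two models \emph{confounded}. By Lemma~\ref{lem:dual}, a $k$-wise functional then takes the same value at contaminated versions of both. At one of them, its bias is at least half the distance between the two targets.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:glasso}:}
By \eqref{eq:three}, for small $c$ and $\eps$ the model $\Sigma$ is confounded with $\Sigma+\Delta$ for each of
\[
\Delta=c\eps\,e_1e_1^\top,\qquad\Delta=\frac{c\eps}{k}I,\qquad\Delta=\frac{c\eps}{k^2}\mathbf 1\mathbf 1^\top .
\]
As $\mathcal E$ contains the diagonal, $\|\Delta_{\mathcal E}\|_F$ equals $c\eps$, $c\eps\sqrt p/k$ and $c\eps\sqrt s/k^2$, respectively. The lower bound follows from \eqref{eq:deriv}.

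For the upper bound, let $F$ be an $\eps$-contamination of $P_{\Sigma'}$ with $\Sigma'$ near $\Sigma$, and let $\Delta=S_k(F)-\Sigma'$. By \eqref{eq:mdbound}, $\Delta\to0$ uniformly as $\eps\to0$. By \eqref{eq:mdbound} and (F5),
\[
\|\Delta_{\mathcal E}\|_F^2=\langle\Delta_{\mathcal E},\Delta\rangle\leq C\eps\Big(1+\frac{\sqrt p}k+\frac{\sqrt s}{k^2}\Big)\|\Delta_{\mathcal E}\|_F .
\]
Formula \eqref{eq:deriv} holds with the same $\mathcal E$ throughout a ball around $\Sigma$. For small $\eps$ this gives $\|\Theta_\lambda(\Sigma'+\Delta)-\Theta_\lambda(\Sigma')\|_F\leq\kappa^2\|\Delta_{\mathcal E}\|_F$, and the claim follows.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}:}
\emph{Upper bounds.} Write $S=S_k(F)$, $\Delta=S-\Sigma$ and $B=S^{-1}-\Omega$. The matrix $B$ has at most $2d$ nonzero entries per row, and $\|B\|\leq\kappa$. Its $i$th column $b_i$ satisfies $Sb_i=-\Delta\omega_i$. Apply \eqref{eq:mdbound} to the symmetric part of $b_i\omega_i^\top$ and use (F2):
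\[
\kappa^{-1}\|b_i\|_2^2\leq|b_i^\top\Delta\omega_i|\leq C\eps\,|b_i|_k|\omega_i|_k\leq C\eps\Big(1+\frac d{k^2}\Big)\|b_i\|_2 .
\]
Together with $\|b_i\|_2\leq\kappa$, this proves the entrywise bound.

Next, $\Delta=-\Sigma BS$, so
\[
\kappa^{-2}\|B\|_F^2\leq\tr(B\Sigma BS)=|\langle B,\Delta\rangle|\leq C\eps\,N_k(B).
\]
By (F5), $\|B\|_{2,1}\leq\sqrt p\,\|B\|_F$ and $\|B\|_\io\leq\sqrt{2pd}\,\|B\|_F$. Also $\|B\|_\io\leq p\|B\|\leq\kappa p$. Hence
\[
\|B\|_F\leq C\Big(\eps+\frac{\eps\sqrt p}{k}+\min\Big\{\frac{\eps\sqrt{pd}}{k^2},\frac{\sqrt{\eps p}}{k}\Big\}\Big),
\]
and the minimum equals $\eps\sqrt{pd_*}/k^2$.

\medskip\noindent\emph{Lower bound in Frobenius norm.} Take $\Sigma=I$ and $m=\lfloor d_*\rfloor$. Let $B_0$ be block diagonal, with $\lfloor p/m\rfloor$ all-ones blocks of size $m$ and zeros elsewhere. Then $B_0=\E[hh^\top]$, where $h$ carries one independent random sign on each block and is zero elsewhere. Consider
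\[
\Delta=c\eps\,e_1e_1^\top,\qquad\Delta=\frac{c\eps}kI,\qquad\Delta=\frac{c\eps}{k^2}B_0 .
\]
In each case $\|\Delta\|\leq c$, and $I+\Delta$ is block diagonal with blocks of size at most $d$. For small $c$ it belongs to $\mathcal M_d$ and, by \eqref{eq:three}, is confounded with $I$. The precision matrices differ by at least $\|\Delta\|_F/\kappa$ in Frobenius norm. Since $\|B_0\|_F\geq\sqrt{pm/2}$, the three choices give the three terms.

\medskip\noindent\emph{Entrywise lower bound.} Let $v=(e_1+e_2)/\sqrt2$ and $u=(e_3+\dots+e_d)/\sqrt{d-2}$. Put
\[
\Omega=I+\tfrac14(uv^\top+vu^\top),\qquad\Sigma=\Omega^{-1},\qquad\Sigma'=\Sigma+\delta uu^\top,\qquad\delta=c\eps\Big(1+\frac{d_*}{k^2}\Big).
\]
For small $c$ we have $\delta\leq1/2$. Both covariance matrices then have eigenvalues in $[1/2,2]$ and agree with the identity outside their leading $d\times d$ block. So both lie in $\mathcal M_d$. By \eqref{eq:three},
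\[
\|P_{\Sigma'}-P_\Sigma\|_{[k]}\leq C\delta\min\Big\{1,\frac{k^2}{d-2}\Big\}\leq2\eps
\]
for small $c$, and the models are confounded. As $\Omega u=u+v/4$ and $u^\top\Omega u=1$, the Sherman--Morrison formula gives
\[
\Omega_{12}=0,\qquad(\Sigma'^{-1})_{12}=-\frac{\delta}{32(1+\delta)} .
\]
This completes the proof.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:cell}:}
Let $F_t$ be the law after cellwise contamination at rate $t$, with the law of $(Y,Z)$ held fixed. For $f\in\Fk$ with $\|f\|_\infty\leq1$, the map $t\mapsto\int f\,dF_t$ is a polynomial of degree at most $k$, bounded by one on $[0,1]$. Markov's inequality gives $\|F_{\eps'}-P_\Sigma\|_{[k]}\leq2k^2\eps'$. Hence $\|F-P_\Sigma\|_{[k]}\leq2(\eps+k^2\eps')$.

The entrywise upper bound in Theorem~\ref{thm:minimax} used only $\|F-P_\Sigma\|_{[k]}\leq2\eps$. It therefore applies with $\eps+k^2\eps'$ in place of $\eps$ when this number is at most $1/8$. Otherwise the claim follows from $\|S_k(F)^{-1}-\Omega\|_{\max}\leq\kappa$.\qed

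\end{document}
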